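# Improved Parameterized Algorithms for Clustering with Any Number of Outliers When Input Points May Be Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustering with outliers, one chooses $k$ centers and discards $m$ points so that the remaining points are as close to the centers as possible. We study the $k$-means and $k$-median objectives in an explicitly given finite metric space $X$, where every point of $X$, including every input point, may be a center. For $k$-means, Feng et al. [ISAAC 2019] obtained the ratio $6+\epsilon$ with a running time that contains the factor $(k+m)^k$. The best ratio obtained since then is $1+8/e+\epsilon\approx3.94$, in time exponential in $m$. We give a randomized $2.7$-approximation for $k$-means with outliers and a randomized $1.5$-approximation for $k$-median with outliers. Both run in $2^{O(k^2\log^2k)}|X|^{O(1)}$ time for every $m$, and neither uses extra centers or extra outliers.

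**Keywords and phrases** Clustering with Outliers, Parameterized Approximation, Randomized Rounding

## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers that minimize the sum of the distances, or of the squared distances, from $n$ given points to their nearest centers. A few noisy points can dominate either sum. Charikar et al. [6] therefore proposed to let a solution discard $m$ points, called outliers.

Two models are used for general metrics. In the *supplier model*, centers must come from a prescribed set that need not contain the input points. In the model of Feng et al. [10], which we follow, the input is a subset of a metric space $X$ and any point of $X$ may be a center. Algorithms for the first model also apply to the second.

In polynomial time, Chen [7] found the first constant-factor approximation for $k$-median with outliers. Krishnaswamy, Li, and Sandeep [16] reached $7.081+\epsilon$ for $k$-median and $53.002+\epsilon$ for $k$-means. These ratios were lowered to $6.994+\epsilon$ by Gupta, Moseley, and Zhou [12] and to $9+\epsilon$ by Jiang [15], respectively.

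Better ratios are known when $k$ is a parameter. Feng et al. [10, Theorem 2 and Corollary 3] used $k$-means++ to obtain a $(6+\epsilon)$-approximation for $k$-means with outliers in $n\cdot O((k+m)/\epsilon)^k$ time. In the same model, Goyal, Jaiswal, and Kumar [11] obtained $4+\epsilon$ for $k$-means and $2+\epsilon$ for $k$-median, with a factor $((k+m)/\epsilon)^{O(k)}$ in the running time.

Agrawal et al. [1] reduced both problems to their outlier-free versions in time exponential in $m$, and faster reductions of this type appear in [14, 21]. With the algorithms of Cohen-Addad et al. [8], this gives $1+8/e+\epsilon$ for $k$-means and $1+2/e+\epsilon$ for $k$-median. Under Gap-ETH, these ratios are optimal for parameterized algorithms in the supplier model [8, 18]. Anand and Lee [2] showed that our model is easier, by giving a parameterized $(1.546+\epsilon)$-approximation for $k$-median without outliers. Extending such a result to outliers through the above reductions again takes time exponential in $m$.

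### 1.1 Our Contributions

We improve the ratios and, at the same time, remove the dependence on $m$.

▶ **Theorem 1.** *Let $X$ be a finite metric space given by its distance matrix, let $P\subseteq X$, and allow centers anywhere in $X$. For every $k$ and $m$, a $2.7$-approximation for $k$-means with $m$ outliers can be found with probability at least $1/2$ in $2^{O(k^2\log^2k)}|X|^{O(1)}$ time.*

▶ **Theorem 2.** *In the same setting, with the same probability and running time, a $1.5$-approximation can be found for $k$-median with $m$ outliers.*

The exponent of $|X|$ is a large absolute constant. In contrast, the algorithm of [10] is linear in $n$ and reads only the input points. We do not claim that our ratios are optimal.

To go below the supplier bounds, Anand and Lee sometimes replace a center by a nearby input point. Outliers obstruct this in two ways. First, a cluster can be hidden among so many outliers that sampling never finds it. Second, each candidate center may have its own private points, which become expensive when that center is replaced.

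For the first difficulty, we grow a *core* that can be sampled, until a linear program spreads its mass thinly over the points outside the core. For the second, we use this spreading. If many nearby candidates have private points, then most of those points stay unused. They form a *reservoir* that can substitute for any expensive point. We show that every cluster either can afford the replacement or does not need it because of the reservoir. We also let two clusters share one replacement point, which lowers the ratios further.

### 1.2 Other Related Work

Guessing the closest point of each cluster in a small weighted sample is due to Cohen-Addad et al. [8]. Choosing at random between that point and a center drawn from a linear program is due to Anand and Lee [2]. We use sensitivity sampling [9, 17]. Guessing the few expensive clusters resembles the preprocessing in [16], and the split into a core and private parts is in the spirit of sunflower and exchange arguments for coverage problems (see, e.g., [4]).

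For outlier-free $k$-median, a recent preprint reports the ratio $1+2/e+\epsilon$ in polynomial time [19]. In Euclidean space, approximation schemes with outliers are known for fixed $k$ [10, 20]. We do not address that setting.

## 2 Preliminaries

▶ **Definition 3** (clustering with outliers). *Let $(X,d)$ be a finite metric space, let $P\subseteq X$ have $n$ points, and let $n_0=n-m$. The inliers of a set $C\subseteq X$ are the $n_0$ points of $P$ closest to $C$, and $\Phi(C)$ is the sum of $d(j,C)^z$ over the inliers $j$. The goal is to minimize $\Phi(C)$ subject to $|C|\le k$. Here $z=1$ for $k$-median and $z=2$ for $k$-means.*

We assume $n_0>k$, since otherwise the problem is trivial. Then the optimum value $OPT$ is positive. Let $\delta$ be a sufficiently small absolute constant with $1/\delta$ an integer, and put
$$\varepsilon=\delta/100,\qquad \gamma=\delta\varepsilon^2,\qquad \eta=\gamma/(2000k^2).$$
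The constants hidden in $O(\delta)$ and $O(\gamma)$ do not depend on $\delta$. Those in size and time bounds may. We write $a_+=\max\{a,0\}$.

Without outliers, both problems have polynomial-time constant-factor approximations [3, 13]. We also use two standard inequalities.

▶ **Theorem 4** (Hoeffding; see [5]). *The mean of $N$ independent random variables with values in $[0,M]$ differs from its expectation by more than $a$ with probability at most $2\exp(-2Na^2/M^2)$.*

▶ **Theorem 5** (Efron–Stein; see [5]). *Let $f$ be a bounded function of independent random variables, and let $f_g$ be any bounded function of all of them except the $g$-th. Then $\mathrm{Var}(f)\le\sum_gE(f-f_g)^2$.*

To *guess* a value means to try all possibilities. We return the cheapest solution over all branches and analyze the branch in which all guesses are correct. A branch is dropped if it meets an infeasible program or exceeds a bound proved for the correct branch.

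## 3 A Fractional Solution for Clustering with Outliers

In this section we compute a fractional solution that is thinly spread outside a core.

### 3.1 The Algorithm

Let $R_0$ be the largest inlier distance in an optimal solution. Since $R_0^z\le OPT\le nR_0^z$, we can guess $R_0$ and a number $B\in[(1+\delta)OPT,(1+\delta)^2OPT]$ from polynomially many values. For a radius $R$, put $\kappa=B/R^z$. Serving $\delta\kappa$ points at distance $O(R)$ costs only $O(\delta)B$.

All further guesses refer to the near-optimal solution in the next lemma. The lemmas of this subsection are proved in Section 3.2.

▶ **Lemma 6.** *Given $B$ and $R$, one can compute in polynomial time a set $\mathcal L\subseteq X$ and a set $\mathcal N$ of integers, both of size $O(k^2\log n)$, with the following property. For some $R=2^{-i}R_0$ with $0\le i\le\log_2n$, there is a solution $C^*=(c_1,\dots,c_k)$ with $\Phi(C^*)\le B$ whose inliers, partitioned by nearest center into $P_1,\dots,P_k$, satisfy:*

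1. *Every inlier is within $R$ of its center, and every point of $P$ within $R/2$ of $C^*$ is an inlier.*
2. *$d(c_u,\mathcal L)\le4R$ for every $u$.*
3. *If $d(c_u,\mathcal L)>R/10$, then $|P_u|$ is within $4800\kappa$ of a number in $\mathcal N$.*

From now on, "inlier" refers to $C^*$. An inlier is *outer* if it is farther than $\varepsilon R$ from its center. There are at most $\kappa/\varepsilon^2$ outer inliers.

We guess $R$ and, for each $u$, an *anchor* in $\mathcal L$ within $4R$ of $c_u$. A cluster is *fixed* if its cost exceeds $\gamma B$. There are fewer than $1/\gamma$ fixed clusters, and we guess their centers exactly.

A *pin* of cluster $u$ is a known point within $R/10$ of $c_u$. Initially only the fixed clusters are pinned, each at its center. The algorithm works in rounds and maintains the pins and a set $U\subseteq P$, initially empty. At the start of a round, let $Q$ be the set of points of $P$ within $R/5$ of a pin, remove $Q$ from $U$, and put $O=P\setminus(Q\cup U)$. By Lemma 6(1), all points of $Q$ are inliers. We call $Q\cup U$ the *core* and $P_u\cap O$ the *petal* of $u$.

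**Sampling the core.** Each round draws a fresh sample.

▶ **Lemma 7.** *Suppose $|U|=O(k^5\kappa)$. In polynomial time one can find a set $A$ of at most $k$ points with $\sum_{j\in Q}d(j,A)^z=O(B)$, and a set $S=S_Q\cup S_U$ with weights $w$, where $S_Q\subseteq Q$, $S_U\subseteq U$, $|S|=k^{O(1)}\log|X|$ and $w(S)=O(kn)$. With probability at least $1-\gamma^2/k$, the following hold for all sets $C$ of at most $k$ centers.*

1. *For every $L\in[0,\infty]$,*
$$\sum_{j\in Q}\min\{d(j,C)^z,L\}\le(1+2\gamma)\sum_{j\in S_Q}w_j\min\{d(j,C)^z,L\}+2\gamma B.$$
2. *$w(S_U\cap T)$ is within $\gamma\kappa$ of $|U\cap T|$ whenever $T$ is the set of inliers or a set $\{j:d(j,C)\le r\}$.*
3. *For every $u$, $\ \sum_{j\in S\cap P_u}w_jd(j,c_u)^z\le\sum_{j\in P_u\setminus O}d(j,c_u)^z+\gamma B/k$.*

We guess the total weight $\tau$ of the inliers in $S_U$.

**Leaders and witnesses.** For $j\in S\cap P_u$, let $r_j$ be $d(j,c_u)$ rounded up to a number of the form $\gamma R(1+\delta)^i/(1+w(S))$ with an integer $i\ge0$. There are $O(\log n)$ possible values. The *leader* $\ell_u$ is a point of $S\cap P_u$ with the smallest $r_j$, and $\rho_u=r_{\ell_u}$. For a set of *witnesses* $W_u\subseteq S\cap P_u$ containing $\ell_u$, define
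$$h_u(o)=\max\Big\{\rho_u,\ \max_{i\in W_u}\big(d(o,i)-r_i\big)\Big\}\qquad(o\in S).$$

▶ **Lemma 8.** *If $S\cap P_u\neq\emptyset$, there is such a set $W_u$ of size $O(1+\log|S|)$ with the following property. For every $o\in S$, the points $j$ with $d(o,j)>r_j+h_u(o)$ contribute at most a $\delta$ fraction of $\sum_{j\in S\cap P_u}w_jr_j^z$.*

We guess $\ell_u$, $W_u$ and the values $r_i$ for $i\in W_u$. If $S\cap P_u=\emptyset$, we put $W_u=\emptyset$ and $\rho_u=\infty$.

For a fixed cluster let $F_u=\{c_u\}$. Otherwise let $F_u$ consist of the points of $X$ that are within $4R$ of the anchor, within $R/10$ of the pin if there is one, and within $r_i$ of every $i\in W_u$. Then $c_u\in F_u$. If $\rho_u<\infty$, then for all $f\in F_u$ and $o\in S$,
$$d(f,\ell_u)\le\rho_u,\qquad h_u(o)\le\max\{\rho_u,d(o,f)\}.\tag{1}$$

**Petals.** A distance has *class* $0$ if it is at most $\varepsilon R$. It has class $i\ge1$ if it lies in $(\varepsilon R(1+\delta)^{i-1},\varepsilon R(1+\delta)^i]$. At most $\varepsilon^{-2}$ classes meet $[0,R]$.

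Let $\sigma=\gamma\kappa/k$. If the petal of $u$ has $N$ points whose distance to $c_u$ has class $i$, let $n_{u,i}$ be $(N-\sigma)_+$ rounded down to a multiple of $\sigma$. We guess these numbers. Let $\pi_u$ be the upper end of the first class with $n_{u,i}>0$, or $\infty$ if there is none. Call $u$ *tight* if $n_{u,0}>0$.

**Units.** Define
$$D=\min_{u\text{ not fixed}}\max\{\pi_u,\rho_u\},$$
where the empty minimum is $\infty$. If $D<\infty$, let $u_0$ attain it, and call $u_0$ *special* if it is not tight. A cluster that is neither fixed nor special is *stiff* if $\rho_u\ge D$, and *flexible* otherwise.

We pair the flexible clusters greedily. Among unpaired flexible clusters $u\ne v$ and points $o\in S$, minimize $\max\{h_u(o)/\rho_u,h_v(o)/\rho_v\}$. If the minimum is at most $6/5$, form the pair $g=\{u,v\}$, let its *hub* be $o_g=o$, let $\theta_g$ be the minimum, and repeat. Each flexible cluster left over is a *single* $g=\{u\}$ with $\theta_g=6/5$.

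The *units* are the pairs and the individual unpaired clusters. If flexible clusters $u\in g$ and $v\in g'$ lie in different units, then
$$\max\{h_u(j)/\rho_u,\ h_v(j)/\rho_v\}\ge\min\{\theta_g,\theta_{g'}\}\qquad\text{for all }j\in S.\tag{2}$$
Indeed, $(u,v,j)$ was available when the earlier of the two units was formed or, for two singles, when pairing stopped.

**The linear program.** A *configuration* of a unit $g$ is a tuple $\varphi\in\prod_{u\in g}F_u$, and it has a variable $y_\varphi\ge0$. A *service* is a triple $(j,\varphi,u)$ with $j\in S\cup O$, $u\in g$ and $d(j,\varphi_u)\le R$. If $j\in S$, we also require $\rho_u<\infty$. Each service has a variable $x_{j,\varphi,u}\ge0$, called its *mass*.

For $j\in O$, put $w_j=1$ and let the *radius* of the service be $a=d(j,\varphi_u)$. Such a service is *outer* if $a>\varepsilon R$, and *inner* otherwise. For $j\in S$ the radius is
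$$a=\max\{d(j,\varphi_u),\ \rho_u,\ d(j,o_g)-\theta_g\rho_u\},\tag{3}$$
where the last term is present only for pairs. A service costs $w_ja^zx_{j,\varphi,u}$. Let $s_j$ be the total mass of the services of $j$. The constraints are as follows.

- **(L1)** $\sum_\varphi y_\varphi=1$ for each unit, and $\sum_{u\in g}x_{j,\varphi,u}\le y_\varphi$ for all $j,\varphi$.
- **(L2)** $s_j\le1$ for all $j$, $\ s_j=1$ for $j\in S_Q$, and $\sum_{j\in S_U}w_js_j=\tau$.
- **(L3)** For all $\varphi,u,i$, the services $(j,\varphi,u)$ with $j\in O$ and radius of class $i$ have total mass $n_{u,i}y_\varphi$.
- **(L4)** The total cost is at most $(1+20\delta)B$. For each configuration $\varphi$ of a non-fixed unit, its services to $S$ cost at most $10\gamma By_\varphi$.

Figure 1 describes a round. To *restart* is to begin a new round with the current pins and the current $U$.

> **Algorithm Spread (one round)**
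>
> 1. Compute $Q,U,O$, and obtain $A,S$ from Lemma 7.
> 2. Guess whether some unpinned $c_u$ is within $R/10$ of a point of $\mathcal L\cup A\cup S$. If so, guess $u$ and that point, pin $u$ there, and restart.
> 3. Guess $\tau$, the leaders, the witnesses and the $n_{u,i}$. Build the units and the program. Set $H=\emptyset$.
> 4. **Repeat** $1/\eta$ times:
>    - (a) Find a feasible solution that has no outer service to $H$ and uses no banned center.
>    - (b) Add to $H$ every $j\in O$ whose outer services have total mass above $\eta$. Guess whether $H$ contains more than $\sigma$ outer inliers. If so, add $H$ to $U$ and restart.
>    - (c) For each tight $u$, consider the points $o\in X$ such that the centers of $F_u$ within $2\varepsilon R$ of $o$ have total $y$-value above $\eta$. Choose a maximal subset of these points with pairwise distances above $4\varepsilon R$. Guess whether $c_u$ is within $6\varepsilon R$ of a chosen point. If so, guess that point, pin $u$ there, and restart. Otherwise ban for $u$ all centers within $6\varepsilon R$ of a chosen point.
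> 5. **Return** the average of the $1/\eta$ solutions.

**Figure 1** Computing the fractional solution

### 3.2 Analysis

We first prove the three lemmas above and then collect the properties of the output.

**Proof of Lemma 6.** Let $\beta=\delta B/(2k(1+\lfloor\log_2n\rfloor))$. For a multiple $b\in[0,2B]$ of $\beta$ and $f\in X$, let $T_b(f)$ be a largest subset of $P$ that lies within $R$ of $f$ and has $\sum_{j\in T_b(f)}d(j,f)^z\le b$.

For each $b$ and each $r\in\{4R,R/10\}$, build a list as follows. Among the points farther than $r$ from all earlier entries, append one that maximizes $|T_b(f)|$. Stop after $k+1$ entries or when no point is eligible. Let $\mathcal L$ contain all entries $f$, and let $\mathcal N$ contain the corresponding sizes $|T_b(f)|$.

Start with $R=R_0$. Among the $k$-tuples that have at least $n_0$ points of $P$ within distance $R$, choose $C^*$ minimizing
$$\Phi(C^*)+\beta\,|\{u:c_u\notin\mathcal L\}|.$$
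If $C^*$ has at least $n_0$ points within $R/2$, halve $R$, recompute the lists, and choose again. At every stage $OPT\le nR^z$, so there are at most $1+\lfloor\log_2n\rfloor$ stages. Each raises the cost by at most $k\beta$. The final tuple therefore costs at most $OPT+\delta B/2\le B$, and it satisfies (1).

Let $c_u\notin\mathcal L$, and let $b$ be the cost of $P_u$ rounded up to a multiple of $\beta$. For every $f\in\mathcal L$, the set $T_b(f)$ contains fewer than $|P_u|$ non-inliers. Otherwise, replacing $c_u$ by $f$ and $P_u$ by such points would raise the cost by less than $\beta$ and lower the penalty by $\beta$.

Suppose $d(c_u,\mathcal L)>r$. Then $c_u$ was always eligible for the list of $(b,r)$. So this list has $k+1$ entries, each with $|T_b(f)|\ge|T_b(c_u)|\ge|P_u|$. Each center is within $r/2$ of at most one entry, so some entry $f$ is farther than $r/2$ from all of $C^*$.

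If $r=4R$, then $T_b(f)$ contains no inlier, a contradiction. This proves (2). If $r=R/10$, each inlier in $T_b(f)$ is farther than $R/40$ from $f$ or from its own center. There are at most $3B(40/R)^z\le4800\kappa$ such points. Hence $|T_b(f)|-4800\kappa<|P_u|\le|T_b(f)|$, which proves (3). ◀

**Proof of Lemma 7.** Since $Q$ consists of inliers, a constant-factor outlier-free solution $A$ for $Q$ has cost $\Phi_A=O(B)$. Partition $Q$ by nearest point of $A$, and let $Q_j$ be the part containing $j$. Draw $N$ points independently with probabilities $p_j$ proportional to $d(j,A)^z/B+1/|Q_j|$, giving each draw weight $1/(Np_j)$. The normalizing sum is $O(k)$, so the total weight is $O(kn)$.

Let $f(j)=\min\{d(j,C)^z,L\}$ and $F=\sum_{j\in Q}f(j)$. For $i\in Q_j$, the triangle inequality gives $f(j)\le3(d(j,A)^z+d(i,A)^z+f(i))$. Averaging over $i$ gives $f(j)/p_j=O(k)(F+B)$.

By Theorem 4, $N=k^{O(1)}\log|X|$ draws estimate $F$ within $\gamma(F+B)$ for all $C$ and all $L$ of the form $d(x,x')^z$. Both sums are linear in $L$ between these values and constant after the last one, so (1) follows. The function $\mathbf 1[j\in P_u]\,d(j,c_u)^z$ is at most $d(j,C^*)^z$. The same range bound therefore lets us estimate its sum over $Q$ within $\gamma B/(2k)$.

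From $U$, draw $N$ uniform points, each of weight $|U|/N$. We have $|U|=O(k^5\kappa)$, and each inlier costs at most $R^z=B/\kappa$. Theorem 4 and a union bound over $|X|^{O(k)}$ sets give (2), and they give error at most $\gamma B/(2k)$ for the cost of each $P_u\cap U$. This completes (3). ◀

**Proof of Lemma 8.** Draw $\lceil\delta^{-1}\ln(2|S|)\rceil$ points of $S\cap P_u$ with probabilities proportional to $w_jr_j^z$, and add $\ell_u$. For $o\in S$, let $v_o$ be the largest number such that one draw $j$ has $d(o,j)-r_j\ge v_o$ with probability at least $\delta$. The points with $d(o,j)-r_j>v_o$ have total probability below $\delta$. Also, $h_u(o)\ge v_o$ fails with probability at most $1/(2|S|)$. A union bound finishes the proof. ◀

▶ **Lemma 9.** *With probability at least $1-2\delta$, all samples on the correct branch satisfy Lemma 7, and this branch returns a solution of (L1)–(L4) after $O(k)$ rounds. Each round has $2^{O(k\log^2(k\log|X|))}$ possible guesses. In the last round:*

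1. *$D\ge R/10$, and every service to $S_U$ has radius at least $R/10$. Every tight cluster is stiff and has $\rho_u>R/10$.*
2. *Each $j\in O$ has outer mass at most $2\eta$. For each tight $u$, every ball of radius $2\varepsilon R$ has $y$-value at most $2\eta$ in $F_u$. Consequently $s_j\le2(k+1)\eta$ for $j\in O$.*
3. *The number of inliers in $O$ is at most $\sum_{u,i}n_{u,i}+2\delta\kappa$. The total outer mass is at most $\kappa/\varepsilon^2$, and a special cluster has $\sum_in_{u_0,i}\le\delta\kappa$.*

**Proof.** *Properties (1) and (3).* Consider a round that passes Step 2. An unpinned cluster has $\rho_u>R/10$. For a pinned cluster, every point of $P\setminus Q$ is farther than $R/10$ from all of $F_u$. Hence a pinned cluster has $\pi_u>R/10$ and is not tight. A tight cluster is thus unpinned and not fixed, and it has $\rho_u=\max\{\pi_u,\rho_u\}\ge D$. These facts and equation (3) give property (1).

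Each $n_{u,i}$ is at most the true count and falls short of it by at most $2\sigma$. Since $2\sigma k/\varepsilon^2=2\delta\kappa$, the first two claims of property (3) follow. The last holds because a non-fixed cluster has at most $\gamma\kappa/\varepsilon^2=\delta\kappa$ outer inliers.

*Number of rounds.* At most $k$ restarts create a pin. Every other restart permanently moves more than $\sigma$ outer inliers into the core, which happens at most $k/(\gamma\varepsilon^2)$ times. Each execution of Step 4(b) adds at most $\kappa/(\varepsilon^2\eta)$ points to $H$, so $|U|=O(k^5\kappa)$ throughout. There are at most $2k/(\gamma\varepsilon^2)$ rounds, so all samples are good with probability at least $1-2\delta$.

*Number of guesses.* For $i\ge1$, the number $n_{u,i}$ has $O(k)$ possible values. For pinned $u$ we have $n_{u,0}=0$.

Let $u$ be unpinned. By Step 2, a point within $\varepsilon R$ of $c_u$ is farther than $R/20$ from $A$, so $Q$ contains $O(\kappa)$ such points. Thus all but $O(k^5\kappa)$ points of $P_u$ are petal points of class $0$. By Lemma 6(3), $n_{u,0}$ has $O(k^6|\mathcal N|)$ possible values.

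Step 4(c) chooses fewer than $1/\eta$ points per cluster, since their balls of radius $2\varepsilon R$ are disjoint. The guesses in Step 4 are determined by the time and the cause of the restart, if there is one. So a round makes $O(k(1+\log|S|))$ guesses, each among $(k\log|X|)^{O(1)}$ values.

*Feasibility.* In each unit, give $y$-value $1$ to the configuration $(c_u)_{u\in g}$. Serve each $j\in S\cap P_u$ from $u$ with mass $1$. Divide the mass $n_{u,i}$ evenly among the petal points of $u$ of class $i$, omitting $H$ when $i\ge1$. At most $\sigma$ points are omitted, so no mass exceeds $1$. This satisfies (L1)–(L3), and $c_u$ is never banned.

Let $j\in S\cap P_u$, where $u$ belongs to a pair $g$. We have $h_u(o_g)\le\theta_g\rho_u$, and hence $d(o_g,\ell_u)\le(\theta_g+1)\rho_u$. The radius of the service of $j$ is therefore at most $r_j+2\rho_u\le3r_j$. It is at most $r_j$ unless $j$ is one of the exceptional points of Lemma 8 for $o_g$. Outside pairs it is always at most $r_j$.

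So the services of $u$ to $S$ cost at most $(1+9\delta)\sum_{j\in S\cap P_u}w_jr_j^z$. Rounding distances to $r_j$ multiplies costs by at most $(1+\delta)^2$ and adds at most $\gamma B$ in total. By Lemma 7(3), the total cost is at most $(1+20\delta)B$, and the services of a non-fixed cluster to $S$ cost at most $5\gamma B$. This gives (L4).

*Property (2).* Once the outer mass of a point exceeds $\eta$, it is zero in all later iterations. Its average is thus at most $2\eta$. The same argument applies to a ball of radius $2\varepsilon R$, which Step 4(c) bans entirely once its value exceeds $\eta$. Finally, only tight clusters have inner services, and by (L1) each gives a point inner mass at most $2\eta$. ◀

## 4 Rounding for k-Means and k-Median with Outliers

We now round the solution given by Lemma 9. Let $LP_S$ and $LP_O$ be the costs of its services to $S$ and to $O$.

### 4.1 The Algorithm

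The algorithm and its analysis use the following constants.

| | $(p,q)$ for pairs | $p=q$ for singles | $\alpha_0$ | $\alpha_1$ | $\alpha=\alpha_0+\alpha_1$ |
|---|---|---|---|---|---|
| $z=2$ | $(0.28,\ 0.55)$ | $0.25$ | $2.5$ | $0.19$ | $2.69$ |
| $z=1$ | $(0.2,\ 0.39)$ | $0.2$ | $1.467$ | $0.031$ | $1.498$ |

> **Algorithm Round**
>
> 1. For each unit independently, draw a configuration $\varphi$ with probability $y_\varphi$.
> 2. A fixed or stiff cluster $u$ opens $\varphi_u$. A special cluster opens its leader.
> 3. Each single and each pair independently chooses a *mode*:
>    - *plain*, with probability $1-q$: open the centers of $\varphi$;
>    - *leader*, with probability $2p-q$: open the leaders of the unit;
>    - *hub* (pairs only), with probability $q-p$ for each $u\in g$: open $\varphi_u$ and $o_g$.
> 4. **Return** the set $C$ of opened centers.

**Figure 2** The rounding algorithm

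A unit $g$ opens at most $|g|$ centers, so $|C|\le k$. We call cluster $u$ *active* if the algorithm opens $\varphi_u$ for it. Every flexible cluster is active with probability $1-p$. For the drawn configuration we write $\chi_{j,u}=x_{j,\varphi,u}/y_\varphi$.

### 4.2 Analysis

The proof has two parts. One bounds the cost of the core as if no distance exceeded $(2+\delta)D$. The other shows that unused petal points justify this truncation.

For every $u$, the set $C$ contains a point of $F_u$, the leader $\ell_u$, or the hub of the pair containing $u$. Each of these is within $8R$ of $c_u$. Hence every inlier $j$ has
$$d(j,C)^z\le\Lambda:=(9R)^z.\tag{4}$$

Put $\bar d(j)=\min\{d(j,C),(2+\delta)D\}$, and let $\tau_0$ be the number of inliers in $U$. Let $V_0$ be $\sum_{j\in Q}\bar d(j)^z$ plus the sum of the $\tau_0$ smallest values $\min\{\bar d(j)^z,\Lambda\}$ over $j\in U$.

▶ **Lemma 10.** $E[V_0]\le\alpha\,LP_S+O(\delta)B$.

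We postpone the proof and first derive the approximation guarantee.

▶ **Lemma 11.** *With probability at least $1/4000$, we have $\Phi(C)\le2.7\,OPT$ if $z=2$, and $\Phi(C)\le1.5\,OPT$ if $z=1$.*

**Proof.** The value $\Phi(C)$ is the minimum cost of a fractional selection of points of $P$ that has total amount $n_0$ and takes each point at most once. We first build a selection that may also contain fractional *tokens*. A *reservoir token* costs $((2+\delta)D)^z$ and a *repair token* costs $\Lambda$.

- Each term of $V_0$ gives a selected core point, a reservoir token, or a repair token, according to which value attains the minimum.
- An active cluster $u$ selects the amount $\chi_{j,u}$ of each $j\in O$.
- An inactive cluster $u$ takes $\sum_in_{u,i}$ tokens. They are reservoir tokens if $u$ is flexible and repair tokens if $u$ is special.
- We add $2\delta\kappa$ further repair tokens.

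By (L3) and Lemma 9(3), the total amount is at least $n_0$.

*Cost of the petals.* A flexible cluster has $\rho_u<D$, and so $\pi_u\ge D$. Its services to $O$ of positive mass therefore have radius at least $D/(1+\delta)$. Replacing them by reservoir tokens multiplies their cost by at most $2^z+O(\delta)$. Since $1+p(2^z-1)<\alpha$ and $\Lambda\kappa=9^zB$, the last three items have expected cost at most $\alpha\,LP_O+O(\delta)B$.

*Overlaps.* If the units select amounts $v_g\in[0,1]$ of a point of $O$, its excess over $1$ is at most $\sum_{g<g'}v_gv_{g'}$. Split each $v_g$ into its inner and outer parts. Let $\Delta$ be the sum, over all points, of the products with at least one outer factor. By independence and Lemma 9,
$$E[\Delta]\le(\kappa/\varepsilon^2)\cdot2(k+1)\eta\le\delta\kappa.$$
The other products vanish unless the drawn centers of two tight clusters are within $2\varepsilon R$ of each other. By Lemma 9(2), this has probability at most $k^2\eta\le\delta$. Outside this event, we remove all excess and compensate with $\Delta$ repair tokens.

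Let $V$ be the cost of the four items plus $\Lambda\Delta$. Lemma 10 and (L4) give $E[V]\le(\alpha+O(\delta))OPT\le(\alpha+0.001)OPT$. By Markov's inequality, $V$ meets the bound of the lemma with probability at least $1/3000$. In that case $V\le3B$. Since $D\ge R/10$, there are then at most $300\kappa$ reservoir tokens.

*The reservoir.* If $D=\infty$, there are no reservoir tokens. Otherwise let $Z\subseteq O$ be the set of points that receive positive mass from $u_0$ in its first class with $n_{u_0,i}>0$. This class has mass at least $\sigma$, and each point receives at most $2\eta$ of it. Hence $|Z|\ge\sigma/(2\eta)\ge1000\kappa$.

By (1), all of $Z$ lies within $\pi_{u_0}+\rho_{u_0}$ of $\ell_{u_0}$. There are two cases.

**Case (1): $u_0$ is special.** Its leader is open, so $Z$ lies within $2D$ of $C$.

**Case (2): $u_0$ is tight.** A center of $F_{u_0}$ is open, and $\pi_{u_0}=\varepsilon R\le\delta D$. So $Z$ lies within $\pi_{u_0}+2\rho_{u_0}\le(2+\delta)D$ of $C$.

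The expected selected amount in $Z$ is at most $2(k+1)\eta|Z|$. Except with probability $4(k+1)\eta\le\delta$, an amount $|Z|/2\ge300\kappa$ of $Z$ is therefore unused. We replace the reservoir tokens by unused amounts of $Z$, at no extra cost.

Finally, we discard the repair tokens and fill the selection up to $n_0$ with unused amounts of the $n_0$ inliers. By (4), this costs no more than those tokens. Thus $\Phi(C)\le V$ and $V$ meets the bound with probability at least $1/3000-2\delta$. ◀

It remains to prove Lemma 10. We first study a single point $j\in S$ with $s_j>0$.

**Backups.** Double the radii of the services of the special cluster to $S$. By (L4), this adds $O(\gamma)B$ to $LP_S$. Call the fixed and special units *static*. By (1) and (3), the center opened by a static unit is now within distance $a$ of $j$ for each of its services to $j$ of radius $a$.

Let $\nu_j=s_j$ if $s_j\ge10^{-4}$, and $\nu_j=1$ otherwise. We consider only the units and services that give $j$ positive mass. For such a unit $g$, let $\nu_jx_g$ be this mass. Let $\mu_g$ be $(1+\delta)^z$ times the mass-weighted mean of $a^z$ over its services to $j$.

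If $g$ is a single or a pair, let $\lambda_g\in[1,6/5]$ be the minimum of $6/5$ and the ratios $a/\rho_u$ of these services. Put $\xi_g=5(\theta_g-\lambda_g)_+\in[0,1]$. For other units put $\xi_g=0$.

If $\xi_g>0$, then (1) and (3) give a cluster $u\in g$ with $h_u(j)/\rho_u\le\lambda_g$. By (2), the nonempty intervals $[\lambda_g,\theta_g)\subseteq[1,6/5)$ are therefore disjoint. Hence
$$\sum_g\xi_g\le1.\tag{5}$$

The cheapest service of $g$ to $j$ has $a^z\le\mu_g$. If it belongs to a flexible cluster $u$, then $\rho_u\le a/\lambda_g$. Moreover, $j$ is within $a+\rho_u$ of $\ell_u$, within $a+2\rho_u$ of all of $F_u$, and, for a pair, within $a+\theta_g\rho_u$ of $o_g$. Define
$$(M_1,M_2)=\begin{cases}\big((2+\xi_g/5)^z,\ 3^z\big)&\text{for a pair,}\\ \big((1+1/\lambda_g)^z,\ (1+2/\lambda_g)^z\big)&\text{for a single, where }\lambda_g=(6-\xi_g)/5.\end{cases}$$
The *backup* of $g$ is $M_2\mu_g$ in plain mode, $M_1\mu_g$ in a hub mode, and $\min\{M_1,2^z\}\mu_g$ in leader mode. A stiff unit has one mode, with $p=0$ and backup $2^z\mu_g$. In every case the backup is an upper bound on $\bar d(j)^z$. For hubs this uses $\theta_g/\lambda_g\le1+\xi_g/5$, and for stiff units it uses $D\le\rho_u\le a$.

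**Offers.** We define independent random variables $Y_g$. A static unit has $Y_g=\mu_g$. For any other unit, draw a mode. Independently draw at most one of its services to $j$, each with probability $x_{j,\varphi,u}/\nu_j$.

- If a service is drawn and its cluster is active in this mode, then $Y_g=a^z$.
- Otherwise $Y_g$ is the backup with probability $\vartheta_g=\min\{1,10^4x_g\}$, and is $90^z\mu_g$ with the remaining probability.

The factor $\vartheta_g$ will limit the influence of one unit on the number of points served. Let $\bar Y_g$ be $Y_g$ with the value $a^z$ in the first case replaced by $\mu_g$. Define
$$T_g(t)=\Pr[\bar Y_g>t],\qquad\Gamma_g=\frac1{\mu_g}\int_0^\infty T_g(t)^{1/x_g}\,dt.$$

▷ **Claim 12.** $\Gamma_g\le\alpha_0+\alpha_1\xi_g/x_g$. If $x_g<10^{-4}$, then $\Gamma_g\le\alpha_0$.

**Proof.** Write $x=x_g$. A static unit has $\Gamma_g=1$, so assume that $g$ is not static.

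**Case (1): $x<10^{-4}$.** We have $T_g(\mu_g)\le1-(1-p)x$. The backup is at most $2^z\mu_g$ with probability at least $0.01$, so $T_g(2^z\mu_g)\le1-100x$. Hence
$$\Gamma_g\le1+(2^z-1)e^{-(1-p)}+8100e^{-100}.$$
This is below $2.47$ for $z=2$ and below $1.45$ for $z=1$.

**Case (2): $x\ge10^{-4}$.** Now $\vartheta_g=1$. A stiff unit has $\Gamma_g\le1+(2^z-1)/e<\alpha_0$. For a single or a pair,
$$\Gamma_g\le1+(M_1-1)G(x)+(M_2-M_1)J(x),\tag{6}$$
where
$$G(x)=(1-(1-p)x)^{1/x},\qquad J(x)=((1-q)(1-x))^{1/x}.$$
We have $G\ge J\ge0$, and $M_1,M_2$ are convex in $\xi_g$. So the right side of (6) is convex in $\xi_g$, and it suffices to treat $\xi_g\in\{0,1\}$. We bound $G$ and $J$ by tangent lines.

Let $\psi(v)=\sum_{i\ge0}v^i/(i+1)$, so that $G(x)=\exp(-(1-p)\psi((1-p)x))$. The coefficient of $v^i$ in $\psi''$ is $(i+1)(i+2)/(i+3)$. In $(\psi')^2$ it is at most $(i+1)^2/(i+2)$, which is smaller. Thus $\psi''\ge(\psi')^2$ on $[0,1)$. So $G$ is concave and lies below all its tangents.

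Next, $\ln J(x)=\ln(1-q)/x-\psi(x)$, and $\ln(1-q)<-0.22$. Since $x-1.5x^4<0.42$ on $(0,1)$,
$$(\ln J)''\le-0.44/x^3-1.5x<-1/x^2.$$
Let $L$ be a tangent of $J$ with $L(x)\ge x|L'|$ on $(0,1]$. Then $(\ln L)''\ge-1/x^2$, so $\ln J-\ln L$ is concave. Its value and derivative vanish at the point of tangency, so $J\le L$.

The table lists tangents with both coefficients rounded upward, and gives the points of tangency in brackets. Every listed tangent of $J$ satisfies the condition above.

| $z$ | unit | $\xi_g$ | $M_1,\ M_2$ | $G(x)\le$ | $J(x)\le$ | $\Gamma_g\le$ |
|---|---|---|---|---|---|---|
| 2 | pair | 0 | $4,\ 9$ | $.4935-.1633x$ [1/3] | $.0009+.0996x$ [1/2] | $2.4931$ |
| 2 | pair | 1 | $4.84,\ 9$ | as above | as above | $2.8988-.2127x$ |
| 2 | single | 0 | $121/36,\ 64/9$ | $.4837-.1842x$ [2/5] | $.0911+.1120x$ [2/5] | $2.4837$ |
| 2 | single | 1 | $4,\ 9$ | $.4922-.2031x$ [1/2] | $.1461-.0107x$ [1/2] | $3.2071-.6628x$ |
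| 1 | pair | 0 | $2,\ 3$ | $.4537-.1760x$ [1/4] | $.0125+.1715x$ [2/5] | $1.4662$ |
| 1 | pair | 1 | $2.2,\ 3$ | as above | as above | $1.5545-.0740x$ |
| 1 | single | 0 | $11/6,\ 8/3$ | $.4577-.1898x$ [1/3] | $.0932+.1756x$ [1/3] | $1.4591$ |
| 1 | single | 1 | $2,\ 3$ | $.4623-.2023x$ [2/5] | $.1328+.0672x$ [2/5] | $1.5951-.1351x$ |

The bounds for $\xi_g=0$ are at most $\alpha_0$. Each bound $v_0-v_1x$ for $\xi_g=1$ satisfies $(v_0-\alpha_0)^2\le4v_1\alpha_1$, which implies $v_0-v_1x\le\alpha_0+\alpha_1/x$. ◁

▷ **Claim 13.** Let $Y^{(j)}=\min_gY_g$. Then
$$\int_0^\infty\big(s_j-\nu_j\Pr[Y^{(j)}\le t]\big)_+\,dt\le\alpha\sum_g\nu_jx_g\mu_g.$$

**Proof.** The clusters of a unit are active with equal probability. So, given that $Y_g$ falls in the first case of its definition, its mean is at most $\mu_g$. A minimum is concave and nondecreasing in each argument. By Jensen's inequality, for every $L\in[0,\infty]$,
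$$E\min\{Y^{(j)},L\}\le\int_0^L\prod_gT_g(t)\,dt.\tag{7}$$

**Case (1): $s_j\ge10^{-4}$.** Here $\sum_gx_g=1$, and the left side of the claim equals $\nu_jE[Y^{(j)}]$. By (7), Hölder's inequality and the weighted AM–GM inequality,
$$E[Y^{(j)}]\le\prod_g(\Gamma_g\mu_g)^{x_g}\le\Big(\sum_gx_g\Gamma_g\Big)\Big(\sum_gx_g\mu_g\Big).$$
Claim 12 and (5) bound the first factor by $\alpha_0+\alpha_1=\alpha$.

**Case (2): $s_j<10^{-4}$.** Here $\nu_j=1$ and $\sum_gx_g=s_j$. The left side equals $\sup_L\big(E\min\{Y^{(j)},L\}-(1-s_j)L\big)$. The AM–GM inequality gives
$$\prod_gT_g\le(1-s_j)+\sum_gx_gT_g^{1/x_g}.$$
By (7), the supremum is at most $\sum_gx_g\Gamma_g\mu_g$. Every $x_g$ is below $10^{-4}$, so $\Gamma_g\le\alpha_0$. ◁

**Proof of Lemma 10.** Let $j\in S_Q$, so $\nu_j=s_j=1$. We can generate $Y_g$ from the actual mode and configuration of $g$ by drawing the service of $u$ with probability $\chi_{j,u}$. Under this coupling $\bar d(j)^z\le Y^{(j)}$. Hence $E[\bar d(j)^z]$ is at most the integral in Claim 13.

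For $S_U$ we must also control how much weight is served. Fix $t<\Lambda$. For $j\in S_U$ and a non-static unit $g$ serving it, define
$$b_{j,g}=\sum_{\substack{u\in g\text{ active}\\ a^z\le t}}\chi_{j,u}+\nu_j\vartheta_g\Big(1-\sum_{u\in g\text{ active}}\chi_{j,u}\Big)\mathbf 1[\text{backup}\le t].$$
Here $a$ is the radius of $(j,\varphi,u)$, and $\vartheta_g$ and the backup are those defined for $j$. For a static unit let $b_{j,g}=\mathbf 1[\mu_g\le t]$, and for a unit not serving $j$ let $b_{j,g}=0$.

These numbers lie in $[0,1]$ and are positive only if $\bar d(j)^z\le t$. Therefore
$$N_t=\sum_{j\in S_U}w_j\Big(1-\prod_g(1-b_{j,g})\Big)$$
is at most the weight of $\{j\in S_U:\bar d(j)^z\le t\}$.

*Mean of $N_t$.* By Lemma 9(1), $90^z\mu_g\ge\Lambda>t$. Comparing the definitions for each mode, and using $\nu_j\le1$, gives $E[b_{j,g}]\ge\nu_j\Pr[Y_g\le t]$. The function $\nu\mapsto1-\prod_g(1-\nu\Pr[Y_g\le t])$ is concave on $[0,1]$ and vanishes at $0$. By independence of the units,
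$$E[N_t]\ge\sum_{j\in S_U:\,s_j>0}w_j\nu_j\Pr[Y^{(j)}\le t].$$

*Variance of $N_t$.* The numbers $b_{j,g}$ of a static unit are not random. For any other unit, setting all its $b_{j,g}$ to zero changes $N_t$ by at most $K_g=\sum_jw_jb_{j,g}$.

Let $L_g=\sum_{j\in S_U}\sum_{u\in g}w_j\chi_{j,u}$. The definition of $\vartheta_g$ gives $K_g\le L_g+10^4E[L_g]$. All services to $S_U$ have radius at least $R/10$, so (L4) gives $L_g\le1000\gamma\kappa$ and $\sum_gE[L_g]\le200\kappa$. By Theorem 5,
$$\mathrm{Var}(N_t)\le\sum_gE[K_g^2]=O(\gamma)\kappa^2.$$

Since $\gamma\le\delta^2$ and $\tau=\sum_{j\in S_U}w_js_j$, the two estimates give
$$E(\tau-N_t)_+\le\sum_{j\in S_U:\,s_j>0}w_j\big(s_j-\nu_j\Pr[Y^{(j)}\le t]\big)_++O(\delta)\kappa.\tag{8}$$

The contribution of $U$ to $V_0$ equals
$$\int_0^\Lambda\big(\tau_0-|\{j\in U:\bar d(j)^z\le t\}|\big)_+\,dt.$$
By Lemma 7(2), its integrand is at most $(\tau-N_t)_++2\gamma\kappa$. We integrate (8), use $\Lambda\kappa=9^zB$, and bound the contribution of $Q$ by Lemma 7(1). Claim 13 then gives
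$$E[V_0]\le(1+2\gamma)\,\alpha\,(1+\delta)^z\big(LP_S+O(\gamma)B\big)+O(\delta)B\le\alpha\,LP_S+O(\delta)B.\qquad◀$$

We can now complete the proof of the main results.

**Theorems 1 and 2.** *In an explicitly given finite metric space $X\supseteq P$ with centers allowed anywhere in $X$, and for any number of outliers, a $2.7$-approximation for $k$-means and a $1.5$-approximation for $k$-median can each be found with probability at least $1/2$ in $2^{O(k^2\log^2k)}|X|^{O(1)}$ time.*

**Proof.** By Lemmas 9 and 11, the correct branch achieves the stated ratio with constant probability. A constant number of repetitions raises this probability to $1/2$. We return the cheapest set of centers found and discard the $m$ points farthest from it.

The values $B$ and $R$ and the fixed centers have $|X|^{O(1)}$ possibilities. The anchors have $(k\log n)^{O(k)}$. By Lemma 9, all rounds together have $2^{O(k^2\log^2(k\log|X|))}$ possible guesses. A unit has at most $|X|^2$ configurations, so the linear programs have polynomial size and each branch takes polynomial time.

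If $\log|X|\le k^4$, then $k^2\log^2(k\log|X|)=O(k^2\log^2k)$. Otherwise $k^2<\sqrt{\log|X|}$, and the same expression is $O(\log|X|)$. The running time follows. ◀
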